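# Aggregation of Reward Families in the General Predictable Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the bounded admissible families $(\phi(\tau),\ \tau\in\mathcal T_0^p)$ of random variables indexed by predictable stopping times which come from a predictable process. On a separable probability space, this happens if and only if the map $\tau\mapsto E[\phi(\tau)]$ is Borel and the expected reward of a mixed stopping time depends only on its law on $\Omega\times[0,T]$. No regularity in time and no martingale property is assumed, and in general neither condition can be dropped. On an arbitrary probability space, the criterion is that this expected reward be a Borel function of countably many coordinates of the law.

## 1. Introduction

Families of random variables indexed by stopping times already play a central role in the lectures of El Karoui [9] on optimal stopping. They arise because conditional expectations and essential suprema are defined for one stopping time at a time, each up to its own null set. Kobylanski and Quenez [12] took such a family as the reward itself. Bouhadou and Ouknine [5] carried this approach over to predictable stopping times, where the value is
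$$V_p(S)=\operatorname*{ess\,sup}_{\tau\in\mathcal T_0^p,\ \tau\ge S}E[\phi(\tau)\,|\,\mathcal F_{S^-}].$$
Every nonnegative predictable process defines an admissible reward family. The *aggregation problem* goes the other way, and asks for a predictable process $X$ such that
$$\phi(\tau)=X_\tau\quad\text{a.s., for every }\tau\in\mathcal T_0^p.\tag{1}$$
Its solution decides when the section theorem and the pathwise theory of [9, 2] apply to a reward family. It also tells how much larger the framework of [5, 12] is than that of processes.

The answers known to us are sufficient conditions. Dellacherie and Lenglart [6, 7] aggregate supermartingale systems and, in the optional case, systems which are upper semicontinuous from the right. Kobylanski, Quenez and Rouy-Mironescu [13] treat right continuous families. Mokobodzki, see Meyer [15], treats weak limits of bounded sequences of optional processes.

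We give a necessary and sufficient condition, which involves only the numbers $E[\phi(\tau)]$. Suppose that the agent draws $u$ uniformly in $[0,1]$ and then stops at a predictable time $\tau_u$, as in Aumann [1] and Baxter and Chacon [3]. Her expected reward is
$$J=\int_0^1E[\phi(\tau_u)]\,du.\tag{2}$$
If $\phi$ comes from a process, $J$ depends only on the joint law of $(\omega,\tau_u(\omega))$; see Shmaya and Solan [17] for this notion of equivalence. Our main result, Theorem 5.1, is the converse:

> *On a separable probability space, a bounded admissible family is aggregated by a predictable process if and only if $\tau\mapsto E[\phi(\tau)]$ is Borel and $J$ depends only on this joint law.*

Among such Borel families, those which are not processes are thus exactly those for which the agent can change her reward by changing her lottery, without changing the distribution of the stopping date in any scenario. Theorem 5.2 gives the criterion on spaces which are not separable.

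It is not hard to obtain from the two conditions, for each mixed time, a process satisfying (1) at almost every $\tau_u$. The difficulty is to patch uncountably many such processes into one, and closely related patching problems have no solution. Blackwell [4] showed that no Borel function identifies the limit of every sequence of binary variables converging in probability to a constant. Talagrand [19] constructed a Borel function on a compact convex set which satisfies the barycentric formula, but is not an iterated limit of continuous affine functions.

Section 2 states the conditions and shows that they are necessary and independent. In Section 3 we extend the family to all random times, which removes the filtration from the problem. Section 4 contains the patching theorem. Its proof combines the Hahn–Banach and Baire theorems in a suitable Polish topology. It borrows two devices from descriptive set theory: closures in a tower of topologies, as in Louveau [14], and uncountable Borel codes made countable by forcing, as in Stern [18]. No axiom beyond ZFC is used. The criterion is proved in Section 5.

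**Notation and terminology:**

The horizon $T$ is finite, the filtration $(\mathcal F_t)_{t\in[0,T]}$ satisfies the usual conditions, $\mathcal F=\mathcal F_T$ and $\mathcal F_{0^-}=\mathcal F_0$. Quasi-left continuity is not required. We write $\mathcal P$ for the predictable $\sigma$-field, and $\mathcal T_0^p$ for the set of predictable stopping times with values in $[0,T]$. Random variables which agree a.s. are identified, and sets of random variables carry the topology of convergence in probability.

The probability space is *separable* if $L^1(P)$ is. In that case, a family of random variables indexed by a standard Borel space is a Borel map if and only if it has a jointly measurable version. A map into $L^1(P)$ is then Borel as soon as its integral over each event is.

## 2. Formulation

**Definition 2.1** ([5]). A family $(\phi(\tau),\ \tau\in\mathcal T_0^p)$ of $[0,\infty]$-valued random variables is *admissible* if

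1. each $\phi(\tau)$ is $\mathcal F_{\tau^-}$-measurable;
2. $\phi(\tau)=\phi(\tau')$ a.s. on $\{\tau=\tau'\}$.

It is *bounded* if a single constant bounds all its members. A predictable process $X$ *aggregates* $\phi$ if (1) holds.

**Remark 2.1.** By the section theorem, $X$ is unique up to indistinguishability. An admissible family $\phi$ can be aggregated if and only if the bounded family $\phi/(1+\phi)$ can. We therefore assume from now on that $0\le\phi\le1$, and we take aggregating processes with values in $[0,1]$.

**Definition 2.2.** A *mixed time* is a family $(\tau_u)_{u\in[0,1]}$ in $\mathcal T_0^p$ such that $(u,\omega)\mapsto\tau_u(\omega)$ is measurable. Its *law* is the probability $\mathfrak m$ on $\Omega\times[0,T]$ given by
$$\mathfrak m(B\times[0,t])=\int_0^1P(B\cap\{\tau_u\le t\})\,du,\qquad B\in\mathcal F .$$
Its *expected reward* $J$ is defined by (2) whenever the integrand is Lebesgue measurable.

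We consider three conditions on $\phi$.

* **(H1)** The map $\tau\mapsto E[\phi(\tau)]$ is Borel on $\mathcal T_0^p$.
* **(H2)** $J$ is defined for every mixed time and depends only on its law.
* **(H)** $J$ is defined for every mixed time, and there are events $B_n$, dates $t_n$ and a Borel function $H$ on $[0,1]^{\mathbb N}$ such that, for every mixed time, $J=H\big((\mathfrak m(B_n\times[0,t_n]))_n\big)$.

**Proposition 2.1.** *If $\phi$ is aggregated by a predictable process, then (H) holds. Moreover, (H) implies (H1) and (H2).*

*Proof.* If $X$ aggregates $\phi$, then $J=\int X\,d\mathfrak m$. By the monotone class theorem, this function of $\mathfrak m$ is measurable for the $\sigma$-field generated by the coordinates $\mathfrak m(B\times[0,t])$. It is therefore a Borel function of countably many of them.

Clearly (H) implies (H2). To get (H1), take $\tau_u=\tau$ and note that $\tau\mapsto P(B\cap\{\tau\le t\})$ is upper semicontinuous. $\square$

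The first example below adapts Choquet's example of an affine function violating the barycentric formula, see [16].

**Proposition 2.2.** *Suppose that there is an $\mathcal F_{T/2}$-measurable random variable $\xi$, uniform on $[0,1]$. Then neither of (H1) and (H2) implies the other.*

*Proof.* Let $\phi(\tau)$ be the indicator of the event that $\tau$ falls on an atom of its own distribution. This family is admissible. The total mass of the atoms of size at least $1/k$ is upper semicontinuous in $\tau$ and increases to $E[\phi(\tau)]$, so (H1) holds. The mixed times
$$\tau_u=\tfrac T2(1+u),\qquad \tau'_u=\tfrac T2\big(1+(u+\xi \bmod 1)\big)$$
have the same law, but their expected rewards are $1$ and $0$.

Now let $\phi(\tau)=1_C(\tau)$, where $C\subset[0,T]$ is analytic and not Borel. Since $C$ is universally measurable, $\phi$ is admissible and $J=\mathfrak m(\Omega\times C)$. So (H2) holds, whereas (H1) fails on the constant times. $\square$

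## 3. Randomization and extension of the reward family

In this section the space is separable and $\phi$ satisfies (H1) and (H2).

We let predictable times take the value $\infty$ as well. For such a time we set
$$\phi(\tau)=\phi(\tau\wedge T)1_{\{\tau\le T\}},\qquad \mu_\tau(h)=E[h_\tau1_{\{\tau\le T\}}]\quad(h\text{ bounded and predictable}).$$
The map
$$\tau\mapsto E[\phi(\tau)]=E[\phi(\tau\wedge T)]-E[\phi(T)1_{\{\tau=\infty\}}]\tag{3}$$
is still Borel.

Let $\mathcal M$ be the set of finite positive measures on $\mathcal P$ which vanish on evanescent sets. By Doléans' theorem [8, Ch. VI], each $\mu\in\mathcal M$ has the form $\mu(h)=E\int_{[0,T]}h\,dA$, where $A$ is predictable, right continuous, nondecreasing and integrable, and $A_{0^-}=0$. If $M$ is the RCLL martingale $P(B\,|\,\mathcal F_t)$, with $M_{0^-}=M_0$, then
$$E[1_BA_t]=\mu(M_-1_{[0,t]}).\tag{4}$$
For $\mu=\mu_\tau$, the left side is $P(B\cap\{\tau\le t\})$.

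A *representation* of $\mu$ consists of a $\sigma$-finite measure $n$ on a standard Borel space and a Borel family $(\tau_z)$ of predictable times such that $\mu=\int\mu_{\tau_z}\,n(dz)$.

**Lemma 3.1.** *Every $\mu\in\mathcal M$ has a representation, and*
$$\Lambda(\mu):=\int E[\phi(\tau_z)]\,n(dz)$$
*does not depend on the representation. There is a predictable process $g^\mu$, with values in $[0,1]$, such that $\Lambda(\nu)=\nu(g^\mu)$ for every positive measure $\nu\le\mu$.*

*Proof.* The times $c_s=\inf\{t:A_t\ge s\}$, $s>0$, are predictable, and $\mu=\int_0^\infty\mu_{c_s}\,ds$.

Consider first two representations with finite measures. By adding mass at the time $\infty$ and rescaling, we may assume that both are probabilities, and then that both are Lebesgue measure on $[0,1]$. By (4), the two mixtures give the same mass to each $B\times[0,t]$, hence also to each $B\times\{\infty\}$. By (3) and (H2), they give the same value to $\Lambda(\mu)$.

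Next let $(n,\tau_z)$ be any representation, and let $h$ be predictable with values in $[0,1]$. For $v\in[0,1]$, define a time equal to $\tau_z$ on $\{\tau_z\le T,\ h_{\tau_z}>v\}$ and to $\infty$ elsewhere. Under $n(dz)\,dv$ these times represent $h\mu$, with value
$$\int E[h_{\tau_z}\phi(\tau_z)]\,n(dz).\tag{5}$$

Let $(n',\tau'_z)$ be a second representation, and choose finite restrictions $n_k\uparrow n$ and $n'_k\uparrow n'$. They represent measures $h^k\mu$ and $h'^k\mu$, where $h^k,h'^k\uparrow1$ $\mu$-a.e. The preceding construction gives two finite representations of $h^kh'^k\mu$. Therefore
$$\int E[h'^k_{\tau_z}\phi(\tau_z)]\,n_k(dz)=\int E[h^k_{\tau'_z}\phi(\tau'_z)]\,n'_k(dz).$$
Letting $k\to\infty$ shows that $\Lambda$ is well defined.

Finally, (5) shows that $R\mapsto\Lambda(1_R\mu)$ is a measure dominated by $\mu$, and that its density $g^\mu$ satisfies $\Lambda(h\mu)=\mu(hg^\mu)$. $\square$

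**Lemma 3.2.** *Let $(\mu_z)$ be subprobabilities in $\mathcal M$, indexed by a standard Borel space, such that $z\mapsto\mu_z(R)$ is Borel for every $R\in\mathcal P$. Then $z\mapsto\Lambda(\mu_z)$ is Borel and, for every finite measure $\pi$,*
$$\Lambda\Big(\int\mu_z\,\pi(dz)\Big)=\int\Lambda(\mu_z)\,\pi(dz).$$

*Proof.* Let $A^z$ and $c^z_s$ be associated with $\mu_z$. By (4), $z\mapsto A^z_t$ is Borel into $L^1(P)$. Since $\{c_s^z\le t\}=\{A_t^z\ge s\}$, the map $(z,s)\mapsto c_s^z$ is Borel. Hence $\Lambda(\mu_z)=\int_0^\infty E[\phi(c_s^z)]\,ds$ is Borel. Under $\pi(dz)\,ds$, the times $c_s^z$ represent $\int\mu_z\,\pi(dz)$, which gives the formula. $\square$

We can now extend $\phi$ to the Polish space $\mathcal L$ of all $[0,T]$-valued random variables.

**Proposition 3.1.** *There is a Borel map $\tilde\phi:\mathcal L\to L^1(P)$, with $0\le\tilde\phi\le1$, such that:*

1. *$\tilde\phi(\tau)=\phi(\tau)$ for every $\tau\in\mathcal T_0^p$;*
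2. *for every Borel probability $\pi$ on $\mathcal L$, there is a predictable process $g$ with $\tilde\phi(L)=g_L$ for $\pi$-almost every $L$.*

*Proof.* For $L\in\mathcal L$ and $B\in\mathcal F$, define $\mu_{L,B}\in\mathcal M$ by $\mu_{L,B}(h)=E[1_Bh_L]$. Let $\tilde\phi(L)$ be the value at time $L$ of the process $g^{\mu_{L,\Omega}}$. Since $\mu_{L,B}\le\mu_{L,\Omega}$,
$$E[1_B\tilde\phi(L)]=\Lambda(\mu_{L,B}).$$
So $\tilde\phi$ is Borel, by Lemma 3.2.

For $\tau\in\mathcal T_0^p$, (5) gives $E[h_\tau\tilde\phi(\tau)]=E[h_\tau\phi(\tau)]$ for every bounded predictable $h$. The variables $h_\tau$ are exactly the bounded $\mathcal F_{\tau^-}$-measurable variables, so the first assertion follows.

Given $\pi$, take $\mu=\int\mu_{L,\Omega}\,\pi(dL)$ and $g=g^\mu$. For a Borel set $Z\subset\mathcal L$, the measure $\nu=\int_Z\mu_{L,B}\,\pi(dL)$ is dominated by $\mu$. Hence
$$\int_ZE[1_B\tilde\phi(L)]\,\pi(dL)=\Lambda(\nu)=\nu(g)=\int_ZE[1_Bg_L]\,\pi(dL).$$
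We conclude by letting $B$ range over a countable dense set of events. $\square$

## 4. Regularity and Borel families of events

It remains to remove the dependence of $g$ on $\pi$. In this section there is no filtration. We take $\Omega=Y=\{0,1\}^{\mathbb N}$ and a Borel probability $P$ on $\Omega$. Let $\mathbb L$ be the space of $Y$-valued random variables, and $\mathbb A$ the space of events modulo null sets, with the distance $P(B\triangle B')$. Both are Polish.

For $\sigma\in\mathbb L$, a Borel set $S\subset\Omega\times Y$ and a Borel probability $\pi$ on $\mathbb L$, we write
$$[\sigma\in S]=\{\omega:(\omega,\sigma(\omega))\in S\}\in\mathbb A,\qquad\bar\pi(S)=\int P[\sigma\in S]\,\pi(d\sigma).$$
For probabilities on $\Omega\times Y$, we set $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$.

**Theorem 4.1.** *Let $\Phi:\mathbb L\to\mathbb A$ be Borel. Suppose that, for every Borel probability $\pi$ on $\mathbb L$, there is a Borel set $D\subset\Omega\times Y$ such that $\Phi(\sigma)=[\sigma\in D]$ for $\pi$-almost every $\sigma$. Then there is a Borel set $D$ for which this holds for every $\sigma\in\mathbb L$.*

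The proof needs a countable algebra of Borel sets which contains certain unions defined in terms of the algebra itself. To obtain one, we use two classical facts about generic extensions $V[G]$ of the set-theoretic universe $V$ (see [10, Theorem 25.20 and Chapter 26]).

* **(S1)** *(Shoenfield.)* A $\Sigma^1_2$ or $\Pi^1_2$ statement with real parameters in $V$ holds in $V$ if and only if it holds in $V[G]$.
* **(S2)** *(Homogeneity of the collapse.)* Let $G$ be generic for the forcing of finite sequences in an infinite cardinal $\kappa$. Then $\kappa$ is countable in $V[G]$. If a subset of a set of $V$ is defined in $V[G]$ by a formula with parameters in $V$, then it belongs to $V$.

As usual, $P$, $\mathbb L$, $\mathbb A$ and $\Phi$ are reinterpreted in $V[G]$ through their codes.

**Lemma 4.1.** *It suffices to prove Theorem 4.1 in $V[G]$, for $P$ and $\Phi$ coded in $V$.*

*Proof.* Martingale convergence provides versions of $\sigma(\omega)$ and $1_B(\omega)$ which are jointly Borel in $(\sigma,\omega)$ and $(B,\omega)$. That a given Borel set is the graph of a map is a $\Pi^1_2$ statement.

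In the hypothesis, $D$ may be taken to be a $G_\delta$, by outer regularity of $\bar\pi$. Using a universal $G_\delta$ set $(D_w)$, the hypothesis reads $\forall\pi\,\exists w$, followed by a Borel condition. It is $\Pi^1_2$, so it holds in $V[G]$.

The set of Borel codes is $\Pi^1_1$. On this set, membership and non-membership in the coded set are both $\Pi^1_1$ relations. The quantifier "for almost every $\omega$" preserves $\Pi^1_1$ relations [11, 29.26]. So the conclusion is $\Sigma^1_2$, and it passes from $V[G]$ to $V$. $\square$

Working in $V$, we build sets $I_\alpha$ of formal expressions, for $\alpha<\lambda$, where $\lambda$ is the first uncountable ordinal of $V$.

* The atoms are a symbol for each set $\{y_n=1\}$, and a symbol for $B\times Y$ for each Borel code of a set $B\subset\Omega$.
* $I_0$ consists of the finite Boolean combinations of atoms.
* $I_{\alpha+1}$ consists of the finite Boolean combinations of elements of $I_\alpha$ and of the formal unions $\bigvee\Psi$, where $\Psi$ is *any* subset of $I_\alpha$.
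* At a limit ordinal, $I_\alpha=\bigcup_{\beta<\alpha}I_\beta$.

Put $I=\bigcup_{\alpha<\lambda}I_\alpha$, and let $G$ be as in (S2), with $\kappa=|I|$. **For the rest of this section we work in $V[G]$.**

Now $I$ is countable, so each expression describes a Borel subset of $\Omega\times Y$. Let $\mathcal B_\alpha$ and $\mathcal B$ be the countable algebras described by $I_\alpha$ and $I$. We call an object *definable* if it is defined by a formula with parameters in $V$. Every $\mathcal B_\alpha$ and every member of $\mathcal B$ is definable, and $\mathcal B$ has a definable well-ordering. An object defined explicitly from finitely many definable objects is again definable.

**Lemma 4.2.**

1. *The union of a definable subfamily of $\mathcal B_\alpha$ belongs to $\mathcal B_{\alpha+1}$.*
2. *A definable $B\in\mathbb A$ has a Borel version coded in $V$. For this version, $B\times Y\in\mathcal B_0$.*

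*Proof.* The set $\Psi$ of expressions in $I_\alpha$ which describe a member of the family lies in $V$, by (S2). So $\bigvee\Psi\in I_{\alpha+1}$.

For the second point, the family of numbers $P(B\cap C)$, with $C$ clopen, lies in $V$. It determines a code for the set $\{\lim_nP(B\,|\,\omega_1,\dots,\omega_n)=1\}$, which is a version of $B$. $\square$

The *$\alpha$-topology* on $\mathbb L$ is the weakest one making $\sigma\mapsto[\sigma\in S]$ continuous for all $S\in\mathcal B_\alpha$. The $0$-topology is the usual one. The *fine topology* is defined in the same way with $\mathcal B$.

**Lemma 4.3.** *The fine topology is Polish and has the usual Borel sets. If $U$ is an $\alpha$-neighbourhood of $\sigma$, then for every small enough $\eta>0$ there is $S\in\mathcal B_\alpha$ such that*
$$\sigma\in\{\sigma':P[\sigma'\notin S]<\eta\}\subset U.$$

*Proof.* The map $\sigma\mapsto([\sigma\in S])_{S\in I}$ is a homeomorphism onto its image in $\mathbb A^I$. The image consists of the families which assign $B$ to $B\times Y$ and respect complements and unions. Indeed, the values at the atoms $\{y_n=1\}$ determine some $\sigma$, and one concludes by induction on expressions.

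These are countably many conditions. All are closed, except the requirement that the value at a union be approximated by finite subunions, which is a $G_\delta$ condition. So the image is Polish. Each coordinate is a Borel function of $\sigma$, so the Borel sets are unchanged.

Suppose that $U$ contains every $\sigma'$ with $P([\sigma'\in S_j]\triangle[\sigma\in S_j])<\varepsilon$ for $j\le k$, where $S_j\in\mathcal B_\alpha$. For $\eta<\varepsilon/2$, choose clopen sets $C_j$ with $\sum_jP(C_j\triangle[\sigma\in S_j])<\eta$. Then $S=\bigcap_j\{1_{S_j}=1_{C_j\times Y}\}$ has the required property. $\square$

Applying the hypothesis of Theorem 4.1 to $\frac12(\delta_\sigma+\delta_{\sigma'})$ shows that $\Phi(\sigma)$ and $\Phi(\sigma')$ agree on $\{\sigma=\sigma'\}$. Consequently, each essential supremum of events used below is attained, by pasting a sequence of random variables along a partition of $\Omega$.

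Say that $\Phi$ is *represented on* a Borel set $S$ if there is a Borel set $D$ such that $\Phi(\sigma)\cap[\sigma\in S]=[\sigma\in D\cap S]$ for all $\sigma$. This property passes to Borel subsets and to countable unions. Put
$$Q=\bigcup\{S\in\mathcal B:\Phi\text{ is represented on }S\},\qquad\Omega_0=\operatorname*{ess\,sup}_{\sigma\in\mathbb L}\,[\sigma\notin Q].$$
Both are definable, and $\Phi$ is represented on $Q$. If $P(\Omega_0)=0$, the theorem holds. **We suppose that $P(\Omega_0)>0$ and seek a contradiction.**

Fix a version of $\Omega_0$ coded in $V$, and let
$$K=(\Omega\times Y)\setminus\big(Q\cap(\Omega_0\times Y)\big),\qquad\mathbb H=\{\sigma\in\mathbb L:[\sigma\in K]=\Omega\}.$$
The set $\mathbb H$ is nonempty, definable, stable under countable pasting, and finely closed. We give it the fine topology. For $S\in\mathcal B$ and rational $\eta>0$, set
$$O(S,\eta)=\{\sigma\in\mathbb H:P[\sigma\notin S]<\eta\},\qquad e(S)=\operatorname*{ess\,sup}_{\sigma\in\mathbb H}\,[\sigma\in S].$$
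These objects are definable, and the sets $O(S,\eta)$ form a countable base of $\mathbb H$.

**Lemma 4.4.** *Both $\mathbb H_1=\{\sigma\in\mathbb H:\Phi(\sigma)\supset\Omega_0\}$ and $\mathbb H_0=\{\sigma\in\mathbb H:\Phi(\sigma)\cap\Omega_0=\emptyset\}$ are dense in $\mathbb H$.*

*Proof.* By symmetry, it is enough to treat $\mathbb H_1$. For $S\in\mathcal B$, let
$$B=\operatorname*{ess\,sup}_{\sigma\in\mathbb L}\big(\Phi(\sigma)\cap[\sigma\in S\setminus Q]\big)\subset\Omega_0,$$
and let $\sigma_1$ attain it. By Lemma 4.2, $S'=S\setminus(B\times Y)$ belongs to $\mathcal B$. On $S'\setminus Q$, the map $\Phi$ is represented by the empty set. So it is represented on $S'$, and $S'\subset Q$. Hence $[\sigma\in S\setminus Q]\subset B$ for every $\sigma$.

For $S=\Omega\times Y$ this gives $B=\Omega_0$, and therefore an element $\sigma_2\in\mathbb H_1$. For general $S$, let $\sigma_0\in O(S,\eta)$. Take $\sigma$ equal to $\sigma_1$ on $B$, to $\sigma_2$ on $\Omega_0\setminus B$, and to $\sigma_0$ elsewhere. Then $\sigma\in\mathbb H_1$ and $[\sigma\in S]\supset[\sigma_0\in S]$, so $\sigma\in O(S,\eta)$. $\square$

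Call a subset of $\mathbb H$ *tame* if it is definable and relatively $\alpha$-open for some $\alpha<\lambda$. We write $\operatorname{ext}U$ for the complement in $\mathbb H$ of the fine closure of $U$.

**Lemma 4.5.**

1. *If $U$ is $\alpha$-open in $\mathbb H$, then $\operatorname{ext}U$ is $(\alpha+1)$-open in $\mathbb H$.*
2. *If $W\subset\mathbb L$ is a Borel set coded in $V$, there are a tame set $W^*$ and dense tame sets $U_n$, $n\in\mathbb N$, such that $W$ and $W^*$ coincide on $\bigcap_nU_n$.*

*Proof.* For $S\in\mathcal B$, let $S^\alpha$ be the complement of $\bigcup\{R\in\mathcal B_\alpha:e(R\cap S)=\emptyset\}$. By Lemma 4.2, $S^\alpha\in\mathcal B_{\alpha+1}$. Since the union is countable, $O(S,\eta)\subset O(S^\alpha,\eta)$.

We claim that $O(S^\alpha,\eta)$ lies in the $\alpha$-closure of $O(S,\eta)$. Let $\sigma\in O(S^\alpha,\eta)$. By Lemma 4.3, it suffices to consider neighbourhoods $O(R,\varepsilon)$ of $\sigma$ with $R\in\mathcal B_\alpha$ and $\varepsilon<\eta-P[\sigma\notin S^\alpha]$. Let $B=e(R\cap S)$, attained by $\sigma'\in\mathbb H$. The set $R\setminus(B\times Y)$ is one of those removed in the definition of $S^\alpha$. Hence $[\sigma\in R\cap S^\alpha]\subset B$, and $P(B^c)<\eta$. The variable equal to $\sigma'$ on $B$ and to $\sigma$ elsewhere lies in $O(R,\varepsilon)\cap O(S,\eta)$. This proves the claim.

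It follows that whenever $O(S,\eta)$ misses $U$, so does the larger set $O(S^\alpha,\eta)$. The first assertion follows.

The code of $W$ builds it from basic open sets by complements and countable unions, along a well-founded tree which is countable in $V$. To each set $C$ of this construction we attach an open set $C^*\subset\mathbb H$ by the rules
$$C^*=C\cap\mathbb H\ \text{ for basic }C,\qquad(C^c)^*=\operatorname{ext}C^*,\qquad\Big(\bigcup_kC_k\Big)^*=\bigcup_kC_k^*.$$
Each $C^*$ is definable. By the first assertion it is $\alpha$-open, where $\alpha<\lambda$ is the rank of its node. Let $(U_n)$ enumerate the dense tame sets $C^*\cup\operatorname{ext}C^*$. By induction along the tree, $C$ and $C^*$ coincide on $\bigcap_nU_n$. $\square$

We give the set $\operatorname{Prob}(\mathbb H)$ of Borel probabilities on $\mathbb H$ its weak topology. The total variation distance is in general only lower semicontinuous. The key point of the proof is that a lower bound for it nevertheless passes to the closure in the following situation.

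**Proposition 4.1.** *Let $N=\{\pi\in\operatorname{Prob}(\mathbb H):\pi(O_i)>c_i,\ i\le k\}$, with $O_i$ tame and $c_i$ rational. Let $\mathcal C$ be a definable convex subset of $\{\bar\rho:\rho\in\operatorname{Prob}(\mathbb H)\}$, and let $\delta>0$ be rational. If*
$$\|\bar\pi-\mu\|\ge\delta\qquad\text{for all }\pi\in N,\ \mu\in\mathcal C,$$
*then the same inequality holds for all $\pi$ in the closure of $N$.*

*Proof.* We may assume that $N$ and $\mathcal C$ are nonempty. Choose $\gamma<\lambda$ such that all the $O_i$ are $\gamma$-open.

Let $\mathcal A\subset\mathcal B_\gamma$ be a finite partition of $\Omega\times Y$. Let $O_i^{\mathcal A}$ be the union of those $O(S,\eta)\subset O_i$ for which $S$ is a union of cells of $\mathcal A$, and put
$$N_{\mathcal A}=\{\pi:\pi(O_i^{\mathcal A})>c_i,\ i\le k\}.$$
By Lemma 4.3, $N=\bigcup_{\mathcal A}N_{\mathcal A}$.

Let $\mathfrak M$ be the set of families $m=(m_S)_{S\in\mathcal B_\gamma}$ in $L^\infty(P)$ with $0\le m_S\le1$. It is compact for the product of the weak-star topologies. Put $\psi_m(\omega,y)=\sup_Sm_S(\omega)1_S(\omega,y)$, and consider the constraints
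$$\sum_{a\in\mathcal A}\int_am_a\,d\bar\pi-\mu(\psi_m)\ge\delta\qquad\text{for all }\mathcal A,\ \pi\in N_{\mathcal A},\ \mu\in\mathcal C.\tag{6}$$
Observe that
$$\mu(\psi_m)=\sup\sum_j\int_{D_j}m_{S_j}\,d\mu,\tag{7}$$
where the supremum is over finite families of disjoint Borel sets $D_j\subset S_j\in\mathcal B_\gamma$. So $\mu(\psi_m)$ is lower semicontinuous in $m$. The solutions of (6) therefore form a compact definable set $\mathfrak M_0$.

*Step 1: $\mathfrak M_0$ is nonempty.* On the Banach space of finite signed measures, consider the sublinear functional $p(\nu)=\nu^+(\Omega\times Y)$. The convex set $\{\bar\pi-\mu:\pi\in N,\mu\in\mathcal C\}$ misses the open convex set $\{p<\delta\}$. By the Hahn–Banach theorem, there is a linear functional $\ell\le p$ with
$$\ell(\bar\pi)-\ell(\mu)\ge\delta\qquad(\pi\in N,\ \mu\in\mathcal C).\tag{8}$$
In particular, $0\le\ell(\nu)\le\nu(\Omega\times Y)$ for $\nu\ge0$.

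For $S\in\mathcal B_\gamma$, let $\mathcal K_S$ be the set of positive measures carried by $S\cap K$ whose first marginal is $1_{e(S)}P$. It is nonempty, because $e(S)$ is attained. Each $\nu\in\mathcal K_S$ determines a random variable $0\le h_\nu\le1_{e(S)}$ such that $\ell(f\nu)=E[fh_\nu]$ for all $f\in L^\infty(P)$. Define
$$m_S=\operatorname*{ess\,inf}_{\nu\in\mathcal K_S}h_\nu .$$

If $\mu\in\mathcal C$ and $D\subset S$, then $1_D\mu=f\nu$ for some $0\le f\le1_{e(S)}$ and $\nu\in\mathcal K_S$. Hence $\ell(1_D\mu)\ge\int_Dm_S\,d\mu$. By (7),
$$\mu(\psi_m)\le\ell(\mu).\tag{9}$$

Now fix $\pi\in N_{\mathcal A}$ and $\varepsilon>0$. By pasting, choose for each cell $a$ a measure $\nu_a\in\mathcal K_a$ with $h_{\nu_a}\le m_a+\varepsilon$. Choose also a Borel map $q_a:[0,1]\times\Omega\to Y$ such that $\nu_a$ is the image of $dr\otimes1_{e(a)}P$ under $(r,\omega)\mapsto(\omega,q_a(r,\omega))$.

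For $\sigma\in\mathbb H$, let $\sigma^r$ be equal to $q_a(r,\cdot)$ on $[\sigma\in a]$. Since $[\sigma\in a]\subset e(a)$, for almost every $r$ we have $\sigma^r\in\mathbb H$ and $[\sigma^r\in a]=[\sigma\in a]$ for all $a$. The law $\pi'$ of $\sigma^r$ under $\pi(d\sigma)\,dr$ therefore belongs to $N_{\mathcal A}$. Moreover $\bar\pi'=\sum_af_a\nu_a$, where $f_aP$ is the first marginal of $1_a\bar\pi$. Thus
$$\ell(\bar\pi')=\sum_aE[f_ah_{\nu_a}]\le\sum_a\int_am_a\,d\bar\pi+\varepsilon .$$
Together with (8) for $\pi'$ and with (9), this gives (6).

*Step 2: $\mathfrak M_0$ has a definable point.* The continuous functions $m\mapsto E[1_Cm_S]$, with $C$ clopen and $S\in\mathcal B_\gamma$, separate the points of $\mathfrak M$. They have a definable well-ordering. Minimize them one after another over $\mathfrak M_0$, taking intersections at limit stages. By compactness exactly one point remains, and it is definable. From now on, $m$ denotes this point.

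*Step 3: passage to the closure.* For rational $r\in(0,1)$, each event $\{m_S>r\}$ is definable. By Lemma 4.2, the set
$$\{\psi_m>r\}=\bigcup_{S\in\mathcal B_\gamma}S\cap(\{m_S>r\}\times Y)$$
coincides with a member of $\mathcal B_{\gamma+1}$ outside a null set of $\omega$. Hence $\sigma\mapsto E[\psi_m(\cdot,\sigma)]$ is a uniform limit of finely continuous functions. It follows that $\pi\mapsto\bar\pi(\psi_m)$ is continuous on $\operatorname{Prob}(\mathbb H)$.

By (6), the inequality $\bar\pi(\psi_m)-\mu(\psi_m)\ge\delta$ holds for $\pi\in N$, and so for $\pi$ in the closure of $N$. Since $0\le\psi_m\le1$, it implies $\|\bar\pi-\mu\|\ge\delta$. $\square$

*Proof of Theorem 4.1.* Let $F(\sigma)=P(\Phi(\sigma)\,|\,\Omega_0)$. By (S1), the set $W=\{F>1/2\}$ is Borel with a code in $V$. Take $W^*$ and $(U_n)$ from Lemma 4.5. We distinguish two cases.

* If $W^*\ne\emptyset$, put $O=W^*$ and $i=0$.
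* If $W^*=\emptyset$, put $O=\mathbb H$ and $i=1$.

In both cases,
$$|F-i|\ge\tfrac12\ \text{ on }O\cap\bigcap_nU_n,\qquad F=i\ \text{ on }\mathbb H_i.\tag{10}$$

Choose in $V$ a closed set $\Gamma\subset\mathbb L\times\mathbb A\times\mathbb N^{\mathbb N}$ which projects onto the graph of $\Phi$. By (S1), it still does so in $V[G]$. Let
$$\mathbb Z_i=\{(\sigma,B,w)\in\Gamma:\sigma\in\mathbb H,\ P(B\,|\,\Omega_0)=i\}.$$
This is a closed subset of $\mathbb H\times\mathbb A\times\mathbb N^{\mathbb N}$. It projects onto $\mathbb H_i$, and it has a countable base of definable sets. For $\rho\in\operatorname{Prob}(\mathbb Z_i)$, let $\rho_1$ be its first marginal.

Fix a rational $0<\delta<P(\Omega_0)/4$. Let $\Pi$ be the closure, in $\operatorname{Prob}(\mathbb H)\times\operatorname{Prob}(\mathbb Z_i)$, of
$$\Pi_0=\{(\pi,\rho):\|\bar\pi-\bar\rho_1\|<\delta\}.$$
Then $\Pi$ is Polish. The distance $\|\bar\pi-\bar\rho_1\|$ is the supremum, over $S\in\mathcal B_0$, of the continuous functions $|\bar\pi(S)-\bar\rho_1(S)|$. So it is at most $\delta$ on $\Pi$.

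We claim that each open set $\{\pi(U_n)>1-1/k\}$ is dense in $\Pi$. A base of the weak topology is given by finitely many strict rational lower bounds on the masses of finite unions of basic open sets. Let $N'\times N''$ be a product of two such sets which meets $\Pi$. It then contains a point $(\pi^0,\rho^0)\in\Pi_0$. Set
$$N=N'\cap\{\pi(U_n)>1-1/k\},\qquad\mathcal C=\{\bar\rho_1:\rho\in N''\}.$$
These sets have the form required in Proposition 4.1. Since $U_n$ is dense in $\mathbb H$, the point $\pi^0$ is in the closure of $N$. As $\|\bar\pi^0-\bar\rho^0_1\|<\delta$, the proposition yields $\pi\in N$ and $\rho\in N''$ with $\|\bar\pi-\bar\rho_1\|<\delta$. The claim follows.

By Lemma 4.4, $O$ contains a point of $\mathbb H_i$. Dirac masses at this point and at one of its lifts show that the open subset $\{\pi(O)>3/4\}$ of $\Pi$ is nonempty. By Baire's theorem, it contains a pair $(\pi,\rho)$ with $\pi(U_n)=1$ for all $n$. Since $F-i$ has constant sign, (10) gives
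$$|\pi(F)-\rho_1(F)|\ge\tfrac38 .$$

On the other hand, let $D$ be given by the hypothesis for the probability $\frac12(\pi+\rho_1)$, and put $D_0=D\cap(\Omega_0\times Y)$. Then
$$|\pi(F)-\rho_1(F)|=\frac{|\bar\pi(D_0)-\bar\rho_1(D_0)|}{P(\Omega_0)}\le\frac{\delta}{P(\Omega_0)}<\frac14 .$$
This contradiction shows that $P(\Omega_0)=0$. The theorem thus holds in $V[G]$, and by Lemma 4.1 in $V$. $\square$

## 5. Aggregation criterion and predictable reward process

We return to the filtered space of Section 2.

**Theorem 5.1** (Aggregation criterion). *Suppose that the probability space is separable, and let $\phi$ be a bounded admissible family. The following are equivalent:*

1. *$\phi$ is aggregated by a predictable process;*
2. *$\phi$ satisfies (H1) and, for each compact set $\mathcal K\subset\mathcal T_0^p$, there is a predictable process $X^{\mathcal K}$ with $\phi(\tau)=X^{\mathcal K}_\tau$ a.s. for every $\tau\in\mathcal K$;*
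3. *$\phi$ satisfies (H1) and (H2).*

*Proof.* Assertion 1 implies assertion 2, by Proposition 2.1.

Assume assertion 2, and take two mixed times with the same law $\mathfrak m$. By Lusin's theorem, there is a compact set $\mathcal K$ which contains each of them outside a set of values of $u$ of measure at most $\varepsilon$. Both expected rewards are then within $\varepsilon$ of $\int X^{\mathcal K}d\mathfrak m$. Since $\varepsilon$ is arbitrary, (H2) holds.

Assume assertion 3, and let $\tilde\phi$ be given by Proposition 3.1. A sequence of events generating $\mathcal F$ up to null sets defines a map from $\Omega$ to $\{0,1\}^{\mathbb N}$. Together with a Borel isomorphism between $[0,T]$ and $Y$, it identifies $\mathcal L$ with $\mathbb L$ as Borel spaces. Up to an evanescent set, each measurable subset of $\Omega\times[0,T]$ is the inverse image of a Borel set.

For each rational $r\in[0,1]$, Theorem 4.1 therefore applies to the Borel map $L\mapsto\{\tilde\phi(L)>r\}$. It gives a measurable set $D_r\subset\Omega\times[0,T]$ such that
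$$\{\tilde\phi(L)>r\}=\{\omega:(\omega,L(\omega))\in D_r\}\quad\text{a.s., for every }L\in\mathcal L .$$
The measurable process $Z=\sup_rr1_{D_r}$ satisfies $Z_L=\tilde\phi(L)$ for every $L$. Let $X$ be its predictable projection. For $\tau\in\mathcal T_0^p$,
$$X_\tau=E[Z_\tau\,|\,\mathcal F_{\tau^-}]=E[\phi(\tau)\,|\,\mathcal F_{\tau^-}]=\phi(\tau).\qquad\square$$

Separability can be dropped if (H1) and (H2) are replaced by (H).

**Theorem 5.2.** *On an arbitrary probability space, a bounded admissible family is aggregated by a predictable process if and only if it satisfies (H).*

*Proof.* Necessity is Proposition 2.1. Assume (H). A countable iteration produces a separable $\sigma$-field $\mathcal G\subset\mathcal F$ with the following properties:

* it contains the null sets and the events $B_n$;
* $\phi(T)$ is $\mathcal G$-measurable;
* $L^2(\mathcal G)$ is stable under $E[\,\cdot\,|\mathcal F_t]$ for rational $t$, hence for all $t$ by right continuity.

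The filtration $\mathcal G_t=\mathcal G\cap\mathcal F_t$ satisfies the usual conditions, and its martingales are $(\mathcal F_t)$-martingales.

The family $E[\phi(\tau)\,|\,\mathcal G_{\tau^-}]$, indexed by the $(\mathcal G_t)$-predictable times, is admissible for this filtration and satisfies (H). By Proposition 2.1 and Theorem 5.1, it is aggregated by a $(\mathcal G_t)$-predictable process $X$. The variable $\phi(T)=\lim_{t\uparrow T}E[\phi(T)\,|\,\mathcal F_t]$ is $\mathcal G_{T^-}$-measurable, so $X_T=\phi(T)$.

Now let $\tau\in\mathcal T_0^p$, and let $A$ be the dual predictable projection of $(1_{\{\tau\le t\}})$ in $(\mathcal G_t)$. For $B\in\mathcal G$, with martingale $M$, formula (4) in the two filtrations gives
$$E[1_BA_t]=E[M_{\tau^-}1_{\{\tau\le t\}}]=P(B\cap\{\tau\le t\}).$$
Thus $A_T=1$. The times $c_u=\inf\{t:A_t\ge u\}$ form a mixed time for $(\mathcal G_t)$, whose law agrees with that of $\tau$ on the sets $B\times[0,t]$, $B\in\mathcal G$. By (H),
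$$E[\phi(\tau)]=\int_0^1E[\phi(c_u)]\,du=\int_0^1E[X_{c_u}]\,du=E[X_\tau].$$
Applying this to $\tau1_C+T1_{C^c}$, for $C\in\mathcal F_{\tau^-}$, gives $E[1_C(\phi(\tau)-X_\tau)]=0$. Hence $\phi(\tau)=X_\tau$ a.s. $\square$

As an application, we aggregate double limits in which the inner limit need not exist. When the processes do not depend on $k$, this is the predictable form of the theorem of Mokobodzki [15].

**Corollary 5.1.** *Let $\phi$ be a bounded admissible family, and let $X^{k,n}$ be uniformly bounded predictable processes such that*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\big|E[X^{k,n}_\tau]-E[\phi(\tau)]\big|=0\qquad\text{for every }\tau\in\mathcal T_0^p .$$
*Then $\phi$ is aggregated by a predictable process.*

*Proof.* We have $E[\phi(\tau)]=\lim_k\limsup_nE[X_\tau^{k,n}]$, so $J$ is defined for every mixed time. By Fatou's lemma and dominated convergence,
$$\lim_k\limsup_n\Big|\int X^{k,n}d\mathfrak m-J\Big|=0.$$
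Thus $J=\lim_k\limsup_n\int X^{k,n}d\mathfrak m$. As in Proposition 2.1, this is a Borel function of countably many coordinates of $\mathfrak m$, and Theorem 5.2 applies. $\square$

**Remark 5.1.** The results of this section also hold for the bounded admissible families of [12], indexed by all stopping times, with an optional aggregating process. In the proofs, replace "predictable" by "optional", $\mathcal F_{\tau^-}$ and $\mathcal G_{\tau^-}$ by $\mathcal F_\tau$ and $\mathcal G_\tau$, and $M_-$ by $M$. Section 4 is unchanged.
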